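\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Short Proof of the Saddle Dynamics of Soft Committee Machines\\
with Correlated Hidden Units\\
-- Natural Gradient Descent without Matrix Inversion --}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A soft committee machine trained by gradient descent stalls near a saddle at which two hidden units coincide. Inoue, Park and Okada found that, at a low learning rate, the angle $\lambda$ between the student weight vectors opens at a speed proportional to $\lambda\sin^2\kappa$ for steepest descent and to $\lambda^{-1}\tan^2(\kappa/2)$ for natural gradient descent, where $\kappa$ is the teacher angle. In this paper, we give a short proof of both laws, with their constants and error terms. Averaging the network over one input coordinate locates the saddle, and a wave equation satisfied by the network gives the force there. The inverse Fisher information matrix is never computed. The same argument shows that natural gradient descent has no plateau near the saddle, uniformly in the teacher correlation.
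\end{abstract}

\maketitle

\section{Introduction}

Learning in a multilayer perceptron often halts for a long time before the hidden units take on different roles. During this plateau the student lies near a saddle of the generalization error at which some of its units coincide \cite{SS,FA}. Natural gradient descent (NGD) \cite{A} behaves differently from ordinary gradient descent (GD) in this respect. Rattray and Saad observed that its plateau disappears at a low learning rate \cite{RS}.

Inoue, Park and Okada \cite{IPO} studied how this contrast depends on the correlation between two teacher units. Their main analytical result consists of the position of the saddle and the angular velocities with which GD and NGD leave it. It rests on the order parameter equations of Refs.~\cite{SS,RS} and on a closed form for the inverse of the Fisher information matrix \cite{YA}. This route is laborious, because the coefficients of the inverse diverge at the very point around which they must be expanded.

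Several ideas used below are due to others. The second-order effect of splitting a unit was analyzed by Fukumizu and Amari \cite{FA}; see also Ref.~\cite{LWW}. The work closest in method is that of Amari and coworkers on networks with adjustable output weights \cite{WZ,COA,AOK}. They expand the network in the difference of two weight vectors, and they remove the singularity of NGD with coordinates that are quadratic and cubic in this difference. The view of NGD as a least-squares, or Gauss--Newton, method is standard \cite{M}. For orthonormal teachers, \c{S}im\c{s}ek {\it et al.}\ obtained the best one-unit student in closed form \cite{SB}. For two ReLU units, Li {\it et al.}\ relate specialization to the second Hermite component of the teacher along the splitting direction \cite{LL}.

In this paper, we choose two order parameters in which the relevant averages of the network can be written down exactly. The whole result of Ref.~\cite{IPO} on the saddle then follows from one orthogonal projection and one Gaussian integral in a single variable. We need neither the arcsine formula for the generalization error nor the entries of the inverse Fisher information matrix. No result of the cited papers is assumed.

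\section{Model}

Let $\bm\xi\sim\mathcal N(\bm0,\bm I)$ in $\mathbb R^N$, $N\ge2$, and let $g(z)=\mathrm{erf}(z/\sqrt2)$. The teacher and the student are
\begin{equation}
f_B=\sum_{i=1}^2g(\bm B_i^T\bm\xi),\qquad
f=\sum_{i=1}^2g(\bm J_i^T\bm\xi).
\end{equation}
We write $\av{\cdot}$ for the input average, $\|u\|^2\equiv\av{u^2}$, and $r\equiv f_B-f$ for the residual. With model noise variance $\sigma^2$, the generalization error and the Fisher information matrix of $\bm J=(\bm J_1,\bm J_2)$ are
\begin{equation}
\epsilon_g=\frac{\|r\|^2}{2\sigma^2},\qquad
\bm G=\frac1{\sigma^2}\av{\nabla f\,\nabla f^T},
\end{equation}
where $\nabla$ acts on $\bm J$.

One step of on-line GD is $\Delta\bm J=\eta\,r\nabla f/(N\sigma^2)$, and NGD multiplies this by $\bm G^{-1}$. Each step advances the time $\alpha$ by $1/N$. The saddle analysis of Ref.~\cite{IPO} uses the averaged increments of $Q_{ij}=\bm J_i^T\bm J_j$ and $R_{ij}=\bm J_i^T\bm B_j$ in the limit of a low learning rate, where the $\eta^2$ term $\Delta\bm J_i^T\Delta\bm J_j$ is dropped. What remains is linear in $\Delta\bm J$. These equations are therefore exactly the ones induced by
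\begin{equation}\label{flow}
\dot{\bm J}=-\eta\nabla\epsilon_g\ \ \text{(GD)},\quad
\dot{\bm J}=-\eta\bm G^{-1}\nabla\epsilon_g\ \ \text{(NGD)},
\end{equation}
where the dot denotes $d/d\alpha$.

We take the same configuration as Ref.~\cite{IPO}, Eq.~(40). In suitable axes it is
\begin{align}
\bm B_{1,2}&=\sqrt T\,\bigl(\cos\tfrac\kappa2,\ \pm\sin\tfrac\kappa2,\ 0,\dots,0\bigr),\nonumber\\
\bm J_{1,2}&=\sqrt Q\,\bigl(\cos\tfrac\lambda2,\ \pm\sin\tfrac\lambda2,\ 0,\dots,0\bigr),\label{conf}
\end{align}
with $T,Q>0$, $0<\kappa<\pi$ and $0\le\lambda<\pi$. The first two components of $\bm\xi$ are called $x$ and $y$.

\section{Theory}

\subsection{Order parameters and two averages}

Write $\bm J_{1,2}=(a,\pm b,0,\dots,0)$, so that
\begin{equation}
f=g(ax+by)+g(ax-by).
\end{equation}
Our order parameters are
\begin{equation}\label{wm}
w\equiv\frac a{\sqrt{1+b^2}},\qquad m\equiv\frac{b^2}{a^2}=\tan^2\frac\lambda2 .
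\end{equation}
They satisfy $a=w/\sqrt{1-mw^2}$ and $w^2=Q/(1+m+Qm)$. The teacher belongs to the same family, with
\begin{equation}\label{star}
w_*^2=\frac{T(1+\cos\kappa)}{D_1},\qquad m_*=\tan^2\frac\kappa2 .
\end{equation}
Here and below,
\begin{equation*}
D_1\equiv T(1-\cos\kappa)+2,\quad D_2\equiv T(3+\cos\kappa)+2 .
\end{equation*}

The reason for this choice is a pair of exact averages over $y$. We have $g(z)=\av{\mathrm{sgn}(z+n)}_n$ for an independent standard normal $n$, and $n\pm by$ has variance $1+b^2$. Hence
\begin{equation}\label{av0}
\av{f}_y=2g(wx)\equiv h_w(x).
\end{equation}
Next, $f$ obeys the wave equation $\partial_y^2f=m\,\partial_x^2f$. Two Gaussian integrations by parts give
\begin{equation}\label{av2}
\av{(y^2-1)f}_y=\av{\partial_y^2f}_y=m\,h_w''(x).
\end{equation}

In the norm $\|\cdot\|$, the function $f$ depends smoothly on $(w,m)$ up to and including $m=0$. Indeed, all derivatives of $g$ are bounded, so $f$ is smooth in $a$ and $s=b/a$, and it is even in $s$. For any smooth even $F(s)$, the derivative $dF/d(s^2)=\frac12\int_0^1F''(ts)\,dt$ is again smooth and even, and this step can be repeated.

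Substitute $a=w+\frac12w^3m+O(m^2)$ into the Taylor expansion $f=2g(ax)+ma^2y^2g''(ax)+O(m^2)$ and use $g''(z)=-zg'(z)$. The tangent vectors at $m=0$ are then
\begin{equation}\label{tan}
\partial_wf=2xg'(wx),\qquad \partial_mf=\tfrac12h_w''(x)\,(y^2-1).
\end{equation}
They are nonzero, and they are orthogonal because $\av{y^2-1}=0$. Since $\av{(y^2-1)^2}=2$,
\begin{align}
\|\partial_mf\|^2=\tfrac12\|h_w''\|^2
&=\frac{4w^6}\pi\av{x^2e^{-w^2x^2}}\nonumber\\
&=\frac{4w^6}{\pi(1+2w^2)^{3/2}} .\label{norm}
\end{align}

\subsection{Dynamics of the order parameters}

First, NGD is well defined for $\lambda>0$. If $\bm V^T\bm G\bm V=0$, then $\sum_ig'(\bm J_i^T\bm\xi)\bm V_i^T\bm\xi$ vanishes identically. On a line $\{t\bm\xi\}$ with $xy\ne0$, the two factors $g'$ are Gaussian functions of $t$ with different widths, so they are linearly independent. Thus $\bm V_i^T\bm\xi=0$ for a dense set of $\bm\xi$, and $\bm V=\bm0$.

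Second, both flows are tangent to the plane $S$ of students $(a,\pm b,0,\dots,0)$. Consider two orthogonal maps of $\bm J$. One reverses the second component of each weight vector and exchanges the units; the other reverses components $3,\dots,N$. Each acts on $f$ as a reflection of the input that preserves $f_B$ and the input distribution. Each therefore preserves $\epsilon_g$ and the Fisher metric, and commutes with (\ref{flow}). Their common fixed set is $S$, so the velocity at a point of $S$ lies in $S$.

On $S$ we have $|d\bm J|^2=2(d\sqrt Q)^2+\frac12Q\,d\lambda^2$. Hence GD gives
\begin{equation}\label{gd}
\dot\lambda=-\frac{2\eta}Q\,\frac{dm}{d\lambda}\left(\frac{\partial\epsilon_g}{\partial m}\right)_{\!Q}.
\end{equation}

For NGD, the equation $\bm G\dot{\bm J}=-\eta\nabla\epsilon_g$ reads $\langle(\dot f-\eta r)\nabla f\rangle=\bm0$. In particular, $\dot f-\eta r$ is orthogonal to $\partial_wf$ and $\partial_mf$, while $\dot f$ lies in their span. If $P$ denotes the orthogonal projection onto this span, then
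\begin{equation}\label{ngd}
\dot f=\dot w\,\partial_wf+\dot m\,\partial_mf=\eta Pr .
\end{equation}
The two tangent vectors are independent at $m=0$ as well, by (\ref{tan}). Therefore $P$ and the velocity $(\dot w,\dot m)$ extend smoothly to $m=0$, although $\bm G^{-1}$ does not.

\section{Saddle}

The result to be proved, Eqs.~(39), (42) and (43) of Ref.~\cite{IPO}, has three parts.

1) The point $\lambda=0$, $Q=w_*^2$, at which
\begin{equation}\label{saddle}
Q_{ij}=\frac{T(1+\cos\kappa)}{D_1},\qquad R_{ij}=\frac{T(1+\cos\kappa)}{\sqrt{2D_1}}
\end{equation}
for all $i,j$, is a stationary point of $\epsilon_g$ with an indefinite Hessian and a singular $\bm G$. It is the best student with $\lambda=0$.

2) Put $\delta\equiv|Q-w_*^2|+\lambda^2$. As $\delta\to0$ with $\lambda>0$, GD satisfies
\begin{gather}
\dot\lambda=c_1\lambda\sin^2\!\kappa\;\{1+O(\delta)\},\label{lawgd}\\
c_1\equiv\frac{4\eta}{\pi\sigma^2}\,T^2D_1^{-1/2}D_2^{-3/2}.\nonumber
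\end{gather}

3) In the same limit, NGD satisfies
\begin{equation}\label{lawngd}
\dot\lambda=\frac{2\eta}\lambda\tan^2\!\frac\kappa2\;\{1+O(\delta)\}.
\end{equation}
The constants in $O(\delta)$ depend only on $T$ and $\kappa$.

All three parts come from one calculation. At $(w,m)=(w_*,0)$ the student is $h_{w_*}$. Applying (\ref{av0}) and (\ref{av2}) to the teacher gives
\begin{equation}\label{res}
\av r_y=0,\qquad\av{(y^2-1)r}_y=m_*h_{w_*}''(x).
\end{equation}
By (\ref{tan}) and (\ref{norm}), it follows that
\begin{equation}\label{key}
\av{r\,\partial_wf}=0,\qquad\av{r\,\partial_mf}=m_*\|\partial_mf\|^2 .
\end{equation}
Since the tangent vectors are orthogonal, this says that $Pr=m_*\partial_mf$.

For part 1), Eq.~(\ref{key}) gives $\partial_w\epsilon_g=0$ and $\partial_m\epsilon_g<0$. As $\epsilon_g$ is even in $b$ and $\nabla\epsilon_g$ lies in $S$, the full gradient vanishes. Along the curve $w=w_*$ we have $m=b^2/w_*^2+O(b^4)$, so the second derivative of $\epsilon_g$ in $b$ is negative. Along the line $m=0$, the first equation of (\ref{res}) gives
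\begin{equation*}
2\sigma^2\epsilon_g=\|f_B-h_{w_*}\|^2+\|h_w-h_{w_*}\|^2 .
\end{equation*}
This is minimal at $w_*$, with a positive second derivative. Every vector $(\bm V_1,-\bm V_1)$ is in the kernel of $\bm G$ because $\bm J_1=\bm J_2$. Finally, $Q_{ij}=w_*^2$ and $R_{ij}=w_*\sqrt T\cos(\kappa/2)$, which is (\ref{saddle}).

For the other two parts, note that $w-w_*$ and $m$ are $O(\delta)$, and that $dm/d\lambda=\frac\lambda2\{1+O(\lambda^2)\}$.

For GD, the derivative in (\ref{gd}) is smooth in $(Q,m)$. At the saddle it equals the derivative at fixed $w$, because $\partial_w\epsilon_g=0$ there. Its value is thus $-m_*\|\partial_mf\|^2/\sigma^2$, and (\ref{norm}) gives
\begin{equation}
\dot\lambda=\frac{4\eta}{\pi\sigma^2}\,\frac{m_*w_*^4}{(1+2w_*^2)^{3/2}}\,\lambda\,\{1+O(\delta)\}.
\end{equation}
By (\ref{star}), $m_*w_*^4=T^2\sin^2\!\kappa/D_1^2$ and $1+2w_*^2=D_2/D_1$. This proves (\ref{lawgd}).

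For NGD, putting $Pr=m_*\partial_mf$ in (\ref{ngd}) shows that the smooth velocity $(\dot w,\dot m)$ equals $(0,\eta m_*)$ at the saddle. Hence
\begin{equation}\label{mdot}
\dot m=\eta m_*\{1+O(\delta)\},
\end{equation}
and division by $dm/d\lambda$ proves (\ref{lawngd}). This completes the proof.

Equation (\ref{mdot}) explains the divergence in (\ref{lawngd}). In the coordinates $(w,m)$, NGD moves away from the saddle at a finite, nonzero speed. The factor $1/\lambda$ appears only because $\lambda\simeq2\sqrt m$.

The constant $c_1$ is printed in Ref.~\cite{IPO} with $T$ in place of $T^2$. The two expressions agree for the unit teacher vectors used in the simulations there. The square can also be checked by power counting. For small $T$, the residual at the saddle is $O(T^{3/2})$ and $g''(w_*x)$ is $O(T^{1/2})$, so the growth rate $\eta\sigma^{-2}\av{r\,g''(w_*x)y^2}$ is $O(T^2)$.

\section{Plateau}

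Here we deduce how learning near the saddle depends on the correlation. We fix $T$ and let $0<\kappa\le\pi/2$.

For GD, the growth rate $c_1\sin^2\kappa$ strictly decreases as the correlation $c\equiv\cos\kappa$ increases. Indeed, $D_1D_2>T^2(1-c^2)$, so
\begin{equation}
\frac{d}{dc}\ln(c_1\sin^2\!\kappa)=-\frac{2c}{1-c^2}+\frac{2T(Tc-1)}{D_1D_2}<0 .
\end{equation}
The rate vanishes like $\kappa^2$ as $\kappa\to0$.

Reference~\cite{IPO} detects a plateau by the slope of $\ln\epsilon_g$. For GD this slope is $-\eta|\nabla\epsilon_g|^2/\epsilon_g$, which tends to zero at the saddle. For NGD, Eq.~(\ref{ngd}) gives
\begin{equation}\label{slope}
\frac{d\ln\epsilon_g}{d\alpha}=-2\eta\,\frac{\|Pr\|^2}{\|r\|^2}.
\end{equation}
We claim that there are $c_0,\delta_0>0$, depending only on $T$, such that this slope is at most $-c_0\eta$ whenever $\delta<\delta_0$, $\lambda>0$ and $\epsilon_g>0$.

Otherwise there would be a sequence with $\delta\to0$, $\kappa\to\kappa_0\in[0,\pi/2]$ and $\|Pr\|/\|r\|\to0$. If $\kappa_0>0$, then $Pr$ tends to $m_*\partial_mf\ne0$ while $\|r\|\le4$, which is a contradiction. If $\kappa_0=0$, the student and the teacher both tend to $(w,m)=(\sqrt T,0)$. Let $\rho$ be their distance in these coordinates. Taylor's theorem gives
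\begin{equation*}
r=(w_*-w)\,\partial_wf+(m_*-m)\,\partial_mf+O(\rho^2).
\end{equation*}
The linear part is fixed by $P$. Its norm is at least a constant times $\rho$, since the tangent vectors are independent at the limit point. Hence $\|Pr\|^2/\|r\|^2=1-O(\rho^2)\to1$, again a contradiction. This proves the claim.

The last estimate also shows that, for strongly correlated teacher units, the slope near the saddle approaches $-2\eta$. This value contains no $\kappa$, in agreement with the overlapping learning curves of Ref.~\cite{IPO}, Fig.~2(b).

\section{Conclusion}

We have derived the saddle and both angular velocities of Inoue, Park and Okada from the two averages (\ref{av0}) and (\ref{av2}). The first identifies the saddle as the teacher averaged over the splitting direction. The second shows that the residual there projects onto $\tan^2(\kappa/2)$ times the tangent vector $\partial_mf$. GD responds to this force in proportion to $\lambda$, whereas NGD follows it at a finite speed in $m$ and has no plateau near the saddle at any correlation $0\le\cos\kappa<1$. Like the original analysis, ours concerns the configuration (\ref{conf}) at a low learning rate. The plateau length of about $\kappa^{-3}$ reported in Ref.~\cite{IPO} is a numerical fit, and we make no claim about it.

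\begin{thebibliography}{99}
\bibitem{SS} D. Saad and S. A. Solla: Phys. Rev. E {\bf 52} (1995) 4225.
\bibitem{FA} K. Fukumizu and S. Amari: Neural Networks {\bf 13} (2000) 317.
\bibitem{A} S. Amari: Neural Comput. {\bf 10} (1998) 251.
\bibitem{RS} M. Rattray and D. Saad: Phys. Rev. E {\bf 59} (1999) 4523.
\bibitem{IPO} M. Inoue, H. Park and M. Okada: J. Phys. Soc. Jpn. {\bf 72} (2003) 805. Equation and figure numbers refer to arXiv:cond-mat/0212006.
\bibitem{YA} H. H. Yang and S. Amari: Neural Comput. {\bf 10} (1998) 2137.
\bibitem{LWW} Q. Liu, L. Wu and D. Wang: arXiv:1910.02366 (2019).
\bibitem{WZ} H. Wei, J. Zhang, F. Cousseau, T. Ozeki and S. Amari: Neural Comput. {\bf 20} (2008) 813.
\bibitem{COA} F. Cousseau, T. Ozeki and S. Amari: IEEE Trans. Neural Networks {\bf 19} (2008) 1313.
\bibitem{AOK} S. Amari, T. Ozeki, R. Karakida, Y. Yoshida and M. Okada: Neural Comput. {\bf 30} (2018) 1.
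\bibitem{M} J. Martens: J. Mach. Learn. Res. {\bf 21} (2020) no.~146.
\bibitem{SB} B. \c{S}im\c{s}ek, A. Bendjeddou, W. Gerstner and J. Brea: arXiv:2311.01644 (2023).
\bibitem{LL} B. Li, M. Li, D. Wu and T. Wang: arXiv:2610.42118 (2026).
\end{thebibliography}

\end{document}
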